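# When Stochastic Neighbor Embedding Is PCA: A Large-Sample View of Graph Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor embeddings can be written as couplings of random latent graphs. These graphs split into many connected components, and this degeneracy has been proposed as the reason why such methods, unlike PCA, lose the large-scale structure of the data. We study the global near-minimizers of three such couplings on $n$ independent points of fixed intrinsic dimension $p$, embedded in dimension $q<p$. We assume a common input bandwidth $n^{-\beta}$ with $0<\beta<1/p$, and a positive density with Gaussian-type tails. We prove that near-minimizers of stochastic neighbor embedding (SNE) converge to the minimizers of a Dirichlet energy minus an entropy. When the data are a bounded signal plus isotropic Gaussian noise, every limit carries at least as much information about the signal as the best linear map to $\mathbb R^q$. When the signal also lies in a $q$-dimensional plane, the limits are exactly the PCA embeddings. SNE then recovers all cluster positions, although the expected number of components of its latent graph diverges. In contrast, t-SNE and LargeVis use the same input graph, and they have embeddings of vanishing excess loss with any prescribed bounded, uniformly continuous layout.

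## 1 Introduction

Stochastic neighbor embedding (SNE) [11], t-SNE [19] and LargeVis [17] place data points in a low-dimensional space so that pairwise affinities match those of the input. They are known to keep well-separated clusters apart under suitable conditions, at least in the case of SNE and t-SNE [1, 14, 16]. Much less is known about where the clusters are placed, and t-SNE can misrepresent how well separated they are [5]. Principal component analysis (PCA) is therefore the usual reference for large-scale structure.

Van Assel, Espinasse, Chiquet and Picard [18] gave these methods a common probabilistic form. Each one minimizes a cross-entropy between the posteriors of two latent graphs. The likelihood of the data given a graph does not depend on the positions of its connected components, and [18] attribute the loss of global structure to this degeneracy. They obtain PCA from a different coupling, which is not degenerate. Their argument concerns a fixed graph, and they expect its conclusion to survive averaging over the posterior. This leaves two questions. Which large-scale structure does the averaged objective determine? Can a degenerate coupling produce PCA?

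Answering them requires control of minimizers in large samples. For t-SNE, Auffinger and Fletcher [2] treat perplexities proportional to $n$, and Murray and Pickarski [15] treat a modified energy. Calder, Huang, Murray and Pickarski [8] compute the small-bandwidth limits of the t-SNE and symmetric SNE losses at a fixed smooth map. They show that the limiting symmetric SNE energy has a minimizer, and that the limiting t-SNE energy has none when $p>q$. Haridas and Murray [10] list the convergence of t-SNE minimizers at realistic perplexities as open. Links with linear methods are known when no dimension has to be discarded. Vock, Duchesnay and Dufumier [20] relate SNE to PCA for data of rank at most $q$. Klindt, LeCun and Balestriero [12] prove that a related self-supervised objective has linear optima for Gaussian latent variables with $p=q$. We work with $p>q$ and non-Gaussian data, where the input affinities cannot be matched.

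**Outline.** We first identify the variational problem that SNE solves in the limit. We then condition on a hidden signal, which splits the limiting objective into a mutual information and a nonnegative penalty. The penalty vanishes exactly on orthogonal projections. Under the sampling and bandwidth assumptions of Section 2, the results are the following.

- Near-minimizers of the SNE loss over all $n$-point configurations converge to minimizers of $\frac12\mathbb E\|\nabla f(X)\|^2-h(f(X))$, where $h$ is the differential entropy (Theorem 1).
- For any bounded signal in isotropic Gaussian noise, these minimizers are at least as informative about the signal as every linear map to $\mathbb R^q$. For a signal in a $q$-plane they are exactly the PCA maps (Theorem 2 and Corollary 1). This holds although the latent graph is highly fragmented (Proposition 1).
- With the same input graph, the t-SNE and LargeVis losses can be minimized up to $o(1)$ with any prescribed bounded, uniformly continuous large-scale layout (Theorem 3).

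## 2 Graph Coupling on a Growing Sample

### 2.1 Data and Input Graph

Fix integers $1\le q<p$. Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^p$ with density $\mu=e^{-V}$. We observe $\Phi(X_1),\dots,\Phi(X_n)$, where $\Phi$ maps $\mathbb R^p$ into a Euclidean space. The following assumptions hold throughout.

**(A)** $V=V_0+V_1$, where $V_1$ is Lipschitz and $V_0$ is $C^2$ with $cI\preceq\nabla^2V_0\preceq CI$ for some $c,C>0$.

**(B)** For some $c_0>0$ we have $c_0|x-y|\le|\Phi(x)-\Phi(y)|\le|x-y|$. Moreover $|\Phi(x)-\Phi(y)|/|x-y|\to1$ uniformly as $|x-y|\to0$.

**(C)** All points share the bandwidth $\tau=n^{-\beta}$, where $0<\beta<1/p$.

The identity satisfies (B). So does, for example, the map that winds one coordinate along a unit-speed helix. Under (C) a typical point has of order $n^{1-\beta p}$ effective neighbors, which can be an arbitrarily small power of $n$. Our main example for (A) is the following.

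**Definition 1.** The *signal-plus-noise model* is $X=S+\sigma\zeta$, where $S$ is any bounded random vector, $\sigma>0$, and $\zeta\sim\mathcal N(0,I_p)$ is independent of $S$.

Here $\nabla V(x)=\sigma^{-2}(x-\mathbb E[S\mid X=x])$, so (A) holds. The model includes every finite Gaussian mixture with common covariance $\sigma^2I$.

For $i\ne j$ set

$$K_{ij}=\exp\Big(-\frac{|\Phi(X_i)-\Phi(X_j)|^2}{2\tau^2}\Big),\qquad P_{ij}=\frac{K_{ij}}{K_{i+}}.$$

Diagonal entries are zero, and an index $+$ denotes summation. Under the unit out-degree prior of [18], the limiting posterior input graph $W$ is drawn by letting each node $i$ independently choose one neighbor $j$ with probability $P_{ij}$.

### 2.2 Three Couplings with the Same Degeneracy

For $Z\in\mathbb R^{n\times q}$ and $i\neq j$, let $G_{ij}=e^{-|Z_i-Z_j|^2/2}$ and $k_{ij}=(1+|Z_i-Z_j|^2)^{-1}$. The three couplings of [18] that use the input graph $W$ are, after division by $n$,

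$$\mathcal H_{\rm SNE}(Z)=-\frac1n\sum_{i\ne j}P_{ij}\log\frac{G_{ij}}{G_{i+}},\qquad 
\mathcal H_{\rm t}(Z)=-\frac1n\sum_{i\ne j}P_{ij}\log\frac{k_{ij}}{k_{++}},$$

$$\mathcal H_{\rm LV}(Z)=-\frac1n\sum_{i\ne j}P_{ij}\log k_{ij}+\frac1n\sum_{i\ne j}\log(1+k_{ij}).$$

They correspond to SNE, t-SNE and LargeVis. We call $Z$ a *$\delta$-minimizer* of a loss if its value is within $\delta$ of the infimum over $\mathbb R^{n\times q}$.

The degeneracy studied in [18] is the null space of the Laplacian of $W+W^\top$. Its dimension is the number of connected components, which is large in our regime.

**Proposition 1.** *With probability tending to one over the sample, the expected number of connected components of $W+W^\top$ is at least $n^{\beta p-o(1)}$.*

The proof is in Appendix A.1.

## 3 A Continuum Objective for SNE

Let $H^1(\mu)$ be the space of maps $f:\mathbb R^p\to\mathbb R^q$ such that $f$ and its weak Jacobian $\nabla f$ are in $L^2(\mu)$. We write $\|\cdot\|$ for the Frobenius norm. The differential entropy $h$ is $-\infty$ for a law without a density.

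**Definition 2.** For $f\in H^1(\mu)$, let

$$\mathcal F(f)=\tfrac12\,\mathbb E\|\nabla f(X)\|^2-h(f(X)).$$

Following García Trillos and Slepčev [9], we compare configurations and maps through their graphs. Let $\pi_Z=\frac1n\sum_i\delta_{(X_i,\tau Z_i)}$, let $\pi_f$ be the law of $(X,f(X))$, and let $d$ be the bounded Lipschitz distance between probability measures.

**Theorem 1.** *Assume (A)–(C). The set $\mathcal M$ of minimizers of $\mathcal F$ is nonempty, and*

$$\inf_Z\mathcal H_{\rm SNE}(Z)-\log\big(n(2\pi\tau^2)^{q/2}\big)\longrightarrow\min\mathcal F\quad\text{in probability.}$$

*Moreover, for every sequence $\delta_n\downarrow0$,*

$$\sup_{Z}\ \inf_{f\in\mathcal M}d(\pi_Z,\pi_f)\longrightarrow0\quad\text{in probability,}$$

*where the supremum is over all $\delta_n$-minimizers of $\mathcal H_{\rm SNE}$.*

The proof is in Appendices A.2–A.4.

**Remark 1.** Wang and Isola [21] observed, for contrastive losses, that a row-normalized repulsion term is an entropy estimator. The global normalization of symmetric SNE leads to a Rényi entropy instead [8]. The difficulty in Theorem 1 is that $Z$ ranges over all configurations, with no regularity or boundedness. In particular $G_{i+}$ omits the diagonal, so the repulsion of an isolated point is unbounded below and can cancel its attraction.

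## 4 Large-Scale Structure of the Optimal Embeddings

### 4.1 SNE, Mutual Information and PCA

Consider the signal-plus-noise model. A *projection* is a map $x\mapsto Ax+b$ with $A\in\mathbb R^{q\times p}$ and $AA^\top=I_q$. We write $A_\perp$ for a matrix whose rows complete those of $A$ to an orthonormal basis. A *PCA map* is a projection that maximizes $\operatorname{tr}(A\operatorname{Cov}(X)A^\top)$. The largest mutual information that a linear map can retain about the signal is

$$I_{\rm lin}=\sup_{M\in\mathbb R^{q\times p}}I(S;MX).$$

For $f\in H^1(\mu)$, let $m(S)=\mathbb E[f(X)\mid S]$ and let $\nu_S$ be the law of $f(X)$ given $S$. Define

$$\Delta(f)=\frac12\Big(\mathbb E\|\nabla f(X)\|^2-\frac{\mathbb E|f(X)-m(S)|^2}{\sigma^2}\Big)+\mathbb E\,\mathrm{KL}\big(\nu_S\,\big\|\,\mathcal N(m(S),\sigma^2I_q)\big).$$

**Theorem 2.** *In the signal-plus-noise model, every $f\in H^1(\mu)$ with $\mathcal F(f)<\infty$ satisfies*

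$$\mathcal F(f)=-I(S;f(X))+\Delta(f)-\tfrac q2\log(2\pi\sigma^2).\tag{1}$$

*Here $\Delta(f)\ge0$, with equality if and only if $f$ is a projection. Furthermore:*

1. *Every $f\in\mathcal M$ satisfies $I(S;f(X))\ge I_{\rm lin}+\Delta(f)$.*
2. *If $f\in\mathcal M$ and $I(S;f(X))=I_{\rm lin}$, then $f$ is a projection $Ax+b$ for which $AS$ and $A_\perp S$ are independent.*
3. *If $S$ lies in an affine subspace of dimension at most $q$, then $\mathcal M$ is exactly the set of PCA maps.*

The proof is in Appendix A.5. For a finite mixture, $S$ is the cluster label. Part 1 then says that the SNE limit, which is computed without labels, retains as much label information as any linear map chosen with knowledge of the labels.

**Remark 2.** The comparison is usually strict. Take a finite mixture whose means span an affine space of dimension greater than $q$, with no four means forming a rectangle. If equality held, $A_\perp S$ would be nonconstant by the dimension assumption, and $AS$ would be nonconstant because $I_{\rm lin}>0$. Their independence would put a rectangle in the support of $S$. So every $f\in\mathcal M$ is strictly more informative than every linear map.

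The function $\min(1,|z-Ax-b|)$ is bounded and Lipschitz, uniformly over projections, and it vanishes on the graph of $Ax+b$. Theorem 1 and part 3 therefore give the following.

**Corollary 1.** *Assume (B), (C) and the signal-plus-noise model, with $S$ in an affine subspace of dimension at most $q$. Let $\delta_n\downarrow0$. Uniformly over the $\delta_n$-minimizers $Z$ of $\mathcal H_{\rm SNE}$,*

$$\inf_{\text{PCA maps }Ax+b}\ \frac1n\sum_{i=1}^n\min\big(1,|\tau Z_i-AX_i-b|\big)\longrightarrow0\quad\text{in probability.}$$

This covers all mixtures of at most $q+1$ Gaussians with covariance $\sigma^2I$, and mixtures of any number of them with means in a $q$-plane. A PCA map is an isometry on that plane, so all distances between cluster centers are recovered at the common scale $1/\tau$. When $\Phi$ is nonlinear, SNE returns the PCA embedding of the unrolled coordinates $X_i$, which it never observes.

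### 4.2 Heavy-Tailed Output Kernels

The other two couplings behave differently on the same data.

**Theorem 3.** *Assume (A)–(C), and let $\mathcal H$ be $\mathcal H_{\rm t}$ or $\mathcal H_{\rm LV}$. Let $g:\mathbb R^p\to\mathbb R^q$ be bounded and uniformly continuous. With probability tending to one, there are an $O(1/\log n)$-minimizer $Z$ of $\mathcal H$ and a scale $M>0$ such that*

$$\max_i|Z_i/M-g(X_i)|=o(1).$$

The proof is in Appendix A.6. Calder et al. [8] showed that cuts are cheap for the continuum t-SNE energy. We use the same mechanism at finite $n$, starting from a near-minimizer of unknown shape.

### 4.3 Interpretations

**Degeneracy.** The three losses share the fragmented input graph of Proposition 1. In the setting of Corollary 1, one of them forces the PCA layout and the other two allow any layout. Degeneracy of the input graph therefore does not decide whether global structure is kept. In the proofs the difference comes from the cost of a long edge, which is quadratic for SNE and logarithmic for the others.

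**Order of limits.** The density is fixed and positive while $n$ grows, so the regions between clusters are eventually sampled. For widely separated clusters this can require very large $n$. If $P$ is exactly block diagonal, it carries no information on the relative positions of the blocks, and the explanation in [18] applies.

**Optimization.** All statements concern values of the loss. They do not describe what gradient descent finds, and Theorem 3 does not describe exact minimizers.

## 5 Conclusion and Perspectives

Under (A)–(C), SNE has a variational limit for every $q<p$. For a bounded signal in isotropic Gaussian noise, this limit maximizes information about the signal minus a penalty that vanishes only on projections. If the signal lies in a $q$-plane, a projection already keeps all the information, and SNE converges to PCA. PCA thus arises from a degenerate and purely local graph coupling.

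Several questions remain. Bandwidths calibrated by perplexity weight the Dirichlet energy by a power of the density [8, 15], and identity (1) does not cover that case. Our convergence proof uses compactness and gives no rate. A rate would show how many samples are needed before cluster positions become reliable. Finally, for signals outside a $q$-plane we compare the minimizers with linear maps but do not identify them.

## A Proofs

We write $L=\log n$, and $\varphi_t$ for the centered Gaussian density with covariance $tI$ in the relevant dimension. Constants $c,C$ and $o(1)$ terms never depend on $Z$.

### A.1 Sampling Estimates and Proof of Proposition 1

Assumption (A) gives

$$ce^{-C|x|^2}\le\mu(x)\le Ce^{-c|x|^2},\qquad|\nabla V(x)|\le C(1+|x|)\quad\text{a.e.}\tag{2}$$

It also gives a Poincaré inequality with one constant for all boxes $B$ and for $B=\mathbb R^p$:

$$\operatorname{Var}_{\mu(\cdot\mid B)}(f)\le C\int\|\nabla f\|^2\,d\mu(\cdot\mid B).\tag{3}$$

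To see this, convolve $V_1$ with a wide Gaussian, an argument due to Miclo (see [4]). This changes $V_1$ by a bounded function and makes its Hessian as small as we wish. So $V$ is strongly convex up to a bounded function. The Brascamp–Lieb inequality [7] says that a density $e^{-U}$ on a convex set with $\nabla^2U\succeq\lambda I$ has Poincaré constant at most $1/\lambda$. A bounded perturbation of $U$ changes this constant by a bounded factor [3].

Let $\ell=\tau/L$, let $R$ be the smallest multiple of $\ell$ above $L^{1/4}$, and let $B=[-R,R]^p$. Partition $B$ into cubes $Q$ of side $\ell$. We write $i\in Q$ when $X_i\in Q$, and $n_Q$, $n_B$ for the numbers of sample points in $Q$ and $B$. By (2),

$$\mu(y)=(1+o(1))\mu(x)\quad\text{uniformly for }x\in B,\ |y-x|\le L\tau.\tag{4}$$

**Lemma 1.** *There are $\kappa>0$ and events $\mathcal G_n$ of probability tending to one on which the following hold uniformly.*

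- *(G1) $n_Q=(1+o(1))\,n\mu(Q)\ge n^\kappa$ for every cube $Q$.*
- *(G2) $K_{i+}=(1+o(1))\,n(2\pi\tau^2)^{p/2}\mu(X_i)$ whenever $X_i\in B$.*
- *(G3) $n-n_B\le n/L^2$ and $\max_i|X_i|\le C\sqrt L$.*

*Proof.* On $B$ we have $\mu\ge e^{-C\sqrt L}$, so $n\mu(Q)\ge n^{1-\beta p-o(1)}$. Chernoff's bound and a union bound give (G1).

Given $X_i=x\in B$, the sum $K_{i+}$ has $n-1$ independent terms in $[0,1]$. Each has mean $\tau^p\int K(x,x+\tau v)\mu(x+\tau v)\,dv$, where $K(\cdot,\cdot)$ is the input kernel. By (B) and (4), the range $|v|\le L$ contributes $(1+o(1))(2\pi\tau^2)^{p/2}\mu(x)$. The rest is $O(\tau^pe^{-cL^2})$, which is negligible. Chernoff's bound and a union bound give (G2).

Finally $\mu(B^c)\le Ce^{-c\sqrt L}$. So (G3) follows from (2), Markov's inequality and a union bound. ∎

On $\mathcal G_n$, distinct points $i,j$ of one cube $Q$ satisfy

$$P_{ij}\ge\frac{c}{L^pn_Q}.\tag{5}$$

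*Proof of Proposition 1.* In a directed graph with all out-degrees equal to one, each component contains exactly one cycle. The expected number of components is therefore at least the expected number of 2-cycles, which is $\sum_{i<j}P_{ij}P_{ji}$. By (5), each cube contributes at least $cL^{-2p}$ to this sum. There are at least $\tau^{-p}$ cubes. ∎

### A.2 An Entropy Bound for the Repulsion

For a finitely supported probability measure $\nu$ on $\mathbb R^q$, set

$$\mathcal R_\tau(\nu)=\int\log(\varphi_{\tau^2}*\nu)\,d\nu.$$

**Lemma 2.** *Let $r$ be a positive $C^2$ probability density with $\nabla^2\log r\succeq-\lambda I$. Then*

$$\mathcal R_\tau(\nu)\ge\int\log r\,d\nu-q\lambda\tau^2/2.$$

*Proof.* Let $u=\varphi_{\tau^2}*\nu$ and $\psi=\varphi_{\tau^2}*\sqrt r$. The form $\langle\alpha,\alpha'\rangle=\iint\varphi_{\tau^2}(z-z')\,\alpha(dz)\,\alpha'(dz')$ is positive semidefinite. Take $\alpha=u^{-1/2}\nu$ and $\alpha'=\sqrt r\,dz$. The inequality $2\sqrt{ab}\le a+b$ gives $\langle\alpha,\alpha\rangle\le1$ and $\langle\alpha',\alpha'\rangle\le1$. By Cauchy–Schwarz, $\int\psi u^{-1/2}d\nu\le1$. Jensen's inequality then yields $\int\log u\,d\nu\ge2\int\log\psi\,d\nu$. A second use of Jensen's inequality gives

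$$2\log\psi\ge\varphi_{\tau^2}*\log r\ge\log r-q\lambda\tau^2/2.\qquad∎$$

**Lemma 3.** *Suppose that $\nu_n\to\nu$ weakly and $\int|z|^2d\nu_n\le D$. Then $\liminf(-h(\nu_n))\ge-h(\nu)$. If the $\nu_n$ are finitely supported and $\tau_n\to0$, then also $\liminf\mathcal R_{\tau_n}(\nu_n)\ge-h(\nu)$.*

*Proof.* Take $r\propto e^g\varphi_v$ with $g\in C_c^\infty(\mathbb R^q)$ and $v>0$. Use Gibbs' inequality in the first case and Lemma 2 in the second. Either lower limit is at least

$$\int g\,d\nu-\log\int e^g\varphi_v-\frac q2\log(2\pi v)-\frac D{2v}.$$

By the Donsker–Varadhan formula, the supremum over $g$ of the first two terms is $\mathrm{KL}(\nu\|\varphi_v)$. This is at least $-h(\nu)+\frac q2\log(2\pi v)$. Let $v\to\infty$. ∎

**Existence of minimizers.** For all $v>0$ we have $h(f(X))\le\frac q2\log(2\pi v)+\operatorname{Var}_\mu(f)/(2v)$. Together with (3), this gives $\mathcal F(f)\ge\frac14\mathbb E\|\nabla f\|^2-C$. Projections have finite energy by (2). A centered minimizing sequence is therefore bounded in $H^1(\mu)$. By Rellich's theorem, a subsequence converges weakly in $H^1(\mu)$ and strongly in $L^2_{\rm loc}$. Weak lower semicontinuity and Lemma 3 show that its limit is a minimizer.

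### A.3 Compactness and Lower Bound

Write $\mathcal F_n(Z)=\mathcal H_{\rm SNE}(Z)-\log(n(2\pi\tau^2)^{q/2})$. The next statement is deterministic.

**Proposition 2.** *Along any sequence $n\to\infty$, take samples in $\mathcal G_n$ and configurations $Z^n$ with $\sup_n\mathcal F_n(Z^n)<\infty$. After translating the $Z^n$, there are a subsequence and $f\in H^1(\mu)$ such that $\pi_{Z^n}\to\pi_f$ weakly and $\mathcal F(f)\le\liminf\mathcal F_n(Z^n)$ along it.*

*Proof.* We drop the superscript. Put

$$a_i=\tfrac12\sum_jP_{ij}|Z_i-Z_j|^2,\qquad e_i=a_i+\log G_{i+}.$$

Then $\mathcal H_{\rm SNE}=\frac1n\sum_ie_i$. Each $e_i$ is a cross-entropy, so $e_i\ge0$. Let $a_Q=\min_{i\in Q}a_i$, attained at $i_Q$, and define

$$\mathcal E_n=\sum_Q\frac{n_Q}n\,a_Q,\qquad\nu_n=\frac1{n_B}\sum_{X_i\in B}\delta_{\tau Z_i}.$$

**Step 1: restoring the diagonal.** We claim that in each cube all but $2n_Q/L^2$ points satisfy

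$$e_i\ge(1-1/L)\,a_Q+\log(1+G_{i+})-1/L.\tag{6}$$

By (5), $\sum_{j\in Q}|Z_j-Z_{i_Q}|^2\le CL^pn_Qa_Q$. So all but $n_Q/L^2$ of these $Z_j$ lie in the ball of radius $(CL^{p+2}a_Q)^{1/2}$ around $Z_{i_Q}$. Partition this ball into $L^{O(1)}$ sets of diameter at most $(a_Q/L)^{1/2}$. If $a_Q=0$, one set suffices. The sets holding at most $L+1$ of these points account for $L^{O(1)}$ points, which is less than $n_Q/L^2$ by (G1).

Every remaining point has $G_{i+}\ge Le^{-a_Q/L}$. Hence

$$\log(1+G_{i+})-\log G_{i+}\le\log\big(1+e^{a_Q/L}/L\big)\le a_Q/L+1/L.$$

Since $a_i\ge a_Q$, this proves (6).

For the exceptional points of $B$ we use $e_i\ge0\ge\log(1+G_{i+})-L$. Outside $B$ we use $e_i\ge0$. For $X_i\in B$,

$$1+G_{i+}\ge n_B(2\pi\tau^2)^{q/2}(\varphi_{\tau^2}*\nu_n)(\tau Z_i),$$

and the right side lies in $[1,n]$. Summing over $i$ and using (G3), we obtain

$$\mathcal F_n(Z)\ge(1-o(1))\,\mathcal E_n+\mathcal R_\tau(\nu_n)-o(1).\tag{7}$$

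**Step 2: interpolation.** We mollify the configuration, in the spirit of [6, 9]. For $x\in B$, let $J(x)$ be a uniformly random index in the cube of $x$. Set $t=\tau^2/(1+2/L)$.

Let $y\in Q$, $i=i_Q$, $x\in Q'$ and $j\in Q'\setminus\{i\}$. Then

$$|X_i-X_j|^2\le(1+1/L)|x-y|^2+4p(1+L)\ell^2,$$

and the last term is $o(\tau^2)$. By (2),

$$\frac{\mu(x)}{\mu(y)}\ge e^{-CR|x-y|}\ge(1-o(1))\,e^{-|x-y|^2/(2L\tau^2)}.$$

With (B), (G1), (G2) and (4), these bounds give $n_{Q'}\ell^{-p}P_{ij}\ge(1-o(1))\varphi_t(x-y)$. Multiply by $|Z_j-Z_i|^2$, average over $j\in Q'$, integrate over $x\in Q'$ and sum over $Q'$. The term $j=i$ vanishes, so

$$\int_B\varphi_t(x-y)\,\mathbb E|Z_{J(x)}-Z_{i_Q}|^2\,dx\le(2+o(1))\,a_Q\qquad(y\in Q).\tag{8}$$

Let $w(y)=\int_B\varphi_t(x-y)\,dx$. For large $n$ we have $w\ge3^{-p}$ on $B$, and $w\to1$ locally uniformly. Let $\xi_y$ have density $\varphi_t(\cdot-y)\mathbf 1_B/w(y)$. Define

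$$T_y=\tau Z_{J(\xi_y)},\qquad f_n(y)=\mathbb ET_y,\qquad v(y)=\mathbb E|T_y-f_n(y)|^2.$$

By (8), $w(y)v(y)\le(2+o(1))\tau^2a_Q$ for $y\in Q$.

Differentiation gives $\nabla f_n(y)=\operatorname{Cov}(T_y,\xi_y)/t$. The Brascamp–Lieb inequality gives $\operatorname{Cov}(\xi_y)\preceq tI$. Applying Cauchy–Schwarz to each coordinate of $T_y$, we get $\|\nabla f_n(y)\|^2\le v(y)/t$. Therefore

$$\frac12\int_Bw\,\|\nabla f_n\|^2\,d\mu\le(1+o(1))\,\mathcal E_n.\tag{9}$$

In the integral that defines $w(y)v(y)$, keep only those $x$ in the cube of $y$. This gives $w(y)v(y)\ge cL^{-p}\,\mathbb E|\tau Z_{J(y)}-f_n(y)|^2$. So for $Y\sim\mu(\cdot\mid B)$,

$$\mathbb E|\tau Z_{J(Y)}-f_n(Y)|^2\le CL^p\tau^2\,\mathcal E_n.\tag{10}$$

By (G1), the law of $J(Y)$ is within a factor $1+o(1)$ of the uniform law on $\{i:X_i\in B\}$.

**Step 3: the energy is bounded.** Translate $Z$ so that $\mathbb Ef_n(Y)=0$. By (3) and (9), $\mathbb E|f_n(Y)|^2\le C\mathcal E_n$. By (10), $\int|z|^2d\nu_n\le C_1\mathcal E_n$ for a constant $C_1$. Lemma 2 with $r=\varphi_{C_1}$ gives $\mathcal R_\tau(\nu_n)\ge-\mathcal E_n/2-C$. Now (7) shows that $\mathcal E_n$ is bounded.

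**Step 4: the limit.** By Rellich's theorem and a diagonal argument, a subsequence of $f_n$ converges to some $f$, strongly in $L^2_{\rm loc}$ and weakly in $H^1_{\rm loc}$. Fatou's lemma gives $f\in L^2(\mu)$. Applying (9) on an increasing sequence of balls gives

$$\tfrac12\,\mathbb E\|\nabla f(X)\|^2\le\liminf\mathcal E_n.$$

The pair $(Y,f_n(Y))$ converges in law to $(X,f(X))$. We also have $|X_{J(Y)}-Y|\le\sqrt p\,\ell$. Together with (10) and (G3), this gives $\pi_Z\to\pi_f$. It also shows that $\nu_n$ converges to the law of $f(X)$, with bounded second moments. By Lemma 3, $\liminf\mathcal R_\tau(\nu_n)\ge-h(f(X))$. Inserting both bounds in (7) ends the proof. ∎

In particular, uniformly on $\mathcal G_n$,

$$\inf_Z\mathcal F_n(Z)\ge\min\mathcal F-o(1).\tag{11}$$

### A.4 Upper Bound and Proof of Theorem 1

Fix a Borel version of some $f\in\mathcal M$, and let $\nu$ be the density of $f(X)$. Its entropy and second moment are finite, so $\log\nu(f(X))$ is integrable.

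Let $\chi$ be a 1-Lipschitz function with values in $[0,1]$, equal to $1$ on $B^-=[-R+2,R-2]^p$ and to $0$ outside $[-R+1,R-1]^p$. Let $\bar f$ be $f$ followed by the nearest-point map onto the centered ball of radius $L$. Set $g=\chi\bar f$ and $Z_i=g(X_i)/\tau$.

Then $|g|\le L$. Also $g=f$ on $\Omega=B^-\cap\{|f|\le L\}$, and $\mu(\Omega^c)=O(L^{-2})$. Since $\|\nabla g\|\le\|\nabla f\|+|f|\mathbf 1_{(B^-)^c}$, we have $\mathbb E\|\nabla g\|^2\le\mathbb E\|\nabla f\|^2+o(1)$.

**Attraction inside $B$.** By (G2), on $\mathcal G_n$ we have $\frac1n\sum_{X_i\in B}a_i\le(1+o(1))U_n$, where

$$U_n=\frac1{n^2}\sum_{i\ne j}\mathbf 1_B(X_i)\frac{K_{ij}\,|g(X_i)-g(X_j)|^2}{2\tau^2(2\pi\tau^2)^{p/2}\mu(X_i)}.$$

Its expectation satisfies

$$\mathbb EU_n\le\frac12\int_B\int\frac{K(x,x+\tau v)}{(2\pi)^{p/2}}\,\frac{|g(x+\tau v)-g(x)|^2}{\tau^2}\,\mu(x+\tau v)\,dv\,dx.$$

The range $|v|>L$ contributes $O(L^2\tau^{-2}e^{-cL^2})=o(1)$. For $|v|\le L$, assumption (B) gives $K(x,x+\tau v)\le e^{-(1-o(1))|v|^2/2}$. For almost every $(x,v)$, the squared difference quotient is at most $\int_0^1|\nabla g(x+s\tau v)v|^2ds$. By (4) we may replace $\mu(x+\tau v)$ with $(1+o(1))\mu(x+s\tau v)$. Integrating in $x$ and then in $v$ gives

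$$\mathbb EU_n\le\tfrac12\,\mathbb E\|\nabla f\|^2+o(1).$$

**Attraction outside $B$.** Let $d_i=\min_{j\ne i}|X_i-X_j|$. If $X_i\notin B$, then $Z_i=0$, and $Z_j\ne0$ forces $|X_i-X_j|\ge1$. If also $d_i\le c_0/2$, then

$$a_i\le nL^2\tau^{-2}e^{-3c_0^2/(8\tau^2)}=o(1).$$

By (G3) and a packing argument, only $O(L^{p/2})$ points have $d_i>c_0/2$. Each of those outside $B$ has $a_i\le L^2/\tau^2$. Since $\beta<1/p\le1/2$, we get $\frac1n\sum_{X_i\notin B}a_i=o(1)$ on $\mathcal G_n$.

**Repulsion.** Let $\rho_i=G_{i+}/(n(2\pi\tau^2)^{q/2})$, so that $\mathcal F_n(Z)=\frac1n\sum_i(a_i+\log\rho_i)$. We always have $\log\rho_i\le CL$, so the points outside $\Omega$ contribute at most $o_{\mathbb P}(1)$. For $X_i\in\Omega$,

$$\log\rho_i\le\log\nu(f(X_i))+\frac{\rho_i}{\nu(f(X_i))}-1.$$

Let $u$ be the convolution of $\varphi_{\tau^2}$ with the law of $g(X)$. Then $\mathbb E[\rho_i\mid X_i]\le u(g(X_i))$. Hence $U_n'=\frac1n\sum_{X_i\in\Omega}\rho_i/\nu(f(X_i))$ satisfies $\mathbb EU_n'\le\int u=1$.

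**Conclusion.** These bounds and the law of large numbers give

$$\mathcal F_n(Z)\le U_n+U_n'-1-h(f(X))+o_{\mathbb P}(1).\tag{12}$$

Let $y_0=\frac12\mathbb E\|\nabla f\|^2+1$. By (11) and (12), $U_n+U_n'\ge y_0-o_{\mathbb P}(1)$. This variable is nonnegative and has mean at most $y_0+o(1)$, so it converges to $y_0$ in probability. Thus (11) and (12) prove the first assertion of Theorem 1.

For the second, choose $\varepsilon_n\to0$ such that $\mathcal G_n\cap\{\inf\mathcal F_n\le\min\mathcal F+\varepsilon_n\}$ has probability tending to one. Suppose the assertion fails. Then along a subsequence there are samples in these events, and $\delta_n$-minimizers $Z^n$, for which $\pi_{Z^n}$ stays a fixed distance away from $\{\pi_f:f\in\mathcal M\}$. By Proposition 2, translates of a further subsequence converge to some $\pi_f$ with $\mathcal F(f)\le\min\mathcal F$. Both $\mathcal M$ and $d$ are invariant under translations of the output, so this is a contradiction. ∎

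### A.5 Proof of Theorem 2

**The identity.** We have $I(S;f(X))\le I(S;X)<\infty$. So if $\mathcal F(f)<\infty$, then $h(f(X)\mid S)=h(f(X))-I(S;f(X))$ is finite. Moreover

$$\mathbb E\,\mathrm{KL}\big(\nu_S\|\mathcal N(m(S),\sigma^2I_q)\big)=-h(f(X)\mid S)+\frac q2\log(2\pi\sigma^2)+\frac{\mathbb E|f(X)-m(S)|^2}{2\sigma^2}.$$

Substituting this into the definition of $\Delta$ gives (1).

For almost every value $s$ of $S$, the map $f$ belongs to $H^1(\mathcal N(s,\sigma^2I))$. Under this Gaussian law, the Poincaré inequality [3] states that $\operatorname{Var}(f)\le\sigma^2\mathbb E\|\nabla f\|^2$, with equality exactly for affine maps. So the first term of $\Delta(f)$ is nonnegative, and it vanishes exactly when $f(x)=Ax+b$ almost everywhere. In that case $\nu_S=\mathcal N(m(S),\sigma^2AA^\top)$, and the second term vanishes exactly when $AA^\top=I_q$.

**Part 1.** Let $f\in\mathcal M$, and let $A$ have orthonormal rows. Comparing (1) at $f$ and at $x\mapsto Ax$ gives $I(S;f(X))\ge I(S;AX)+\Delta(f)$. For any $M\in\mathbb R^{q\times p}$, the vector $MX$ is a function of $AX$ for some such $A$. Taking the supremum proves the claim.

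**Part 2.** Equality forces $\Delta(f)=0$, so $f$ is a projection $Ax+b$. We may take $b=0$. Both $\mu$ and the density $\mu_A$ of $AX$ are smooth and positive.

Let $g\in C_c^\infty(\mathbb R^p;\mathbb R^q)$. For small $\varepsilon$, the map $x\mapsto x+\varepsilon A^\top g(x)$ is a diffeomorphism equal to the identity outside a compact set. So the density of $AX+\varepsilon g(X)$ is jointly smooth in $\varepsilon$ and its argument, and it equals $\mu_A$ outside a compact set. We may therefore differentiate its entropy under the integral. After an integration by parts in the Dirichlet term, minimality gives

$$0=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathcal F(f+\varepsilon g)=\mathbb E\big\langle\nabla\log\mu_A(AX)-A\nabla\log\mu(X),\,g(X)\big\rangle.$$

Since $g$ is arbitrary, $\log\mu(x)-\log\mu_A(Ax)$ has zero derivative along the rows of $A$. It is thus a function of $A_\perp x$, so $AX$ and $A_\perp X$ are independent. Dividing the characteristic function of $X$ by that of $\sigma\zeta$ shows that $AS$ and $A_\perp S$ are independent.

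**Part 3.** Let $E$ be the range of $\operatorname{Cov}(S)$, so that $\dim E\le q$. Since $\operatorname{Cov}(X)=\operatorname{Cov}(S)+\sigma^2I$, the PCA maps are the projections whose row space contains $E$. Equivalently, they are those for which $A_\perp S$ is almost surely constant.

For any projection,

$$I(S;X)-I(S;AX)=I(S;A_\perp X\mid AX).$$

Given $AX$, the law of $S$ is equivalent to its prior, and $A_\perp X$ is $A_\perp S$ plus independent Gaussian noise. So the right side vanishes exactly when $A_\perp S$ is almost surely constant.

By (1) and data processing, every $f$ satisfies

$$\mathcal F(f)\ge-I(S;X)-\tfrac q2\log(2\pi\sigma^2).$$

Equality holds exactly when $f$ is a projection with $I(S;f(X))=I(S;X)$, that is, exactly for the PCA maps. ∎

### A.6 Proof of Theorem 3

We work on $\mathcal G_n$. The *mass* of a set of ordered pairs is the sum of $P_{ij}/n$ over that set.

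**A partition of the input with small cut.** By (B),

$$\frac{c_0^2}{2\tau^2}\sum_jP_{ij}|X_i-X_j|^2\le-\sum_jP_{ij}\log P_{ij}-\log K_{i+}\le L+\frac{d_i^2}{2\tau^2}.$$

The open balls of radius $d_i/2$ around the $X_i$ are disjoint, so (G3) gives $\sum_id_i^p\le CL^{p/2}$. Since $p\ge2$, it follows that $\frac1n\sum_id_i^2\le CLn^{-2/p}\le CL\tau^2$. By Cauchy–Schwarz,

$$\frac1n\sum_{i\ne j}P_{ij}|X_i-X_j|\le C\tau\sqrt L.$$

A uniformly shifted grid of side $\sqrt\tau$ separates $X_i$ from $X_j$ with probability at most $\sqrt p\,|X_i-X_j|/\sqrt\tau$. Fix a shift for which the separated pairs have mass at most $C\sqrt{\tau L}$.

**A partition of a near-minimizer.** Let $Z^0$ be a $1/n$-minimizer of $\mathcal H$, with kernel $k^0$. Then $\mathcal H(Z^0)\le CL$, as one sees by comparing with points spaced $n$ apart on a line. Let $\Lambda^2=1/\max_{i\neq j}k^0_{ij}$ for t-SNE and $\Lambda=1$ for LargeVis. In both cases $1/k^0_{ij}\ge\Lambda^2\ge1$. Set $T=\Lambda e^{L^3}$.

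Join $i$ and $j$ when $|Z_i^0-Z_j^0|\le T$, and call the connected components *groups*. Each group has diameter at most $nT$. Consider a pair in different groups. For t-SNE it has $-\log(k^0_{ij}/k^0_{++})\ge2L^3$, and for LargeVis it has $-\log k^0_{ij}\ge2L^3$. All terms of either loss are nonnegative, so these pairs have mass $O(L^{-2})$.

**Moving the pieces.** A *piece* is a nonempty set consisting of all points of one group whose inputs lie in one grid cell. Choose one anchor point in each piece, and let $M=n^3T$.

We translate the pieces one at a time. For a piece whose cell has center $x$, consider the $n$ anchor positions $Mg(x)+10nTs\,\mathbf e$ with $s=1,\dots,n$, where $\mathbf e$ is a fixed unit vector. Each earlier anchor is within $3nT$ of at most one of these positions. Some position is therefore at least $3nT$ away from all earlier anchors, and we use it.

Call the result $Z$, with kernel $k$. Distances within a piece are unchanged. Distances between different pieces lie between $T$ and $Cn^3T$, where $C$ now depends on $\sup|g|$. Every $Z_i$ is within $O(n^2T)$ of $Mg(x)$, where $x$ is the center of its cell. Uniform continuity of $g$ gives $\max_i|Z_i/M-g(X_i)|=o(1)$.

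**The change in the loss.** For t-SNE,

$$k_{++}\le k^0_{++}+n^2/T^2\le k^0_{++}\big(1+n^2e^{-2L^3}\big).$$

For LargeVis, the repulsion increases by at most $n/T^2$. Both increases in the loss are $o(1/L)$.

The attraction $-\log k_{ij}$ changes only for pairs in different pieces, and for these $1/k_{ij}\le Cn^6T^2$. There are two cases.

- The points are in different groups. Then $1/k^0_{ij}\ge T^2$, so the increase is $O(L)$. These pairs have mass $O(L^{-2})$.
- The points are in the same group but in different cells. Then $1/k^0_{ij}\ge\Lambda^2$, so the increase is $O(L^3)$. These pairs have mass $O(\sqrt{\tau L})$.

The total increase is $O(1/L)$. ∎
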